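# Matching a Noisy Expert without Learning Its Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fine-tuning a policy on demonstrations usually estimate the expert first, and then convert the estimation error into lost return. For kernel policies, this costs a factor that grows with the information gain. We show that the cost is avoidable when the return lies in $[0,1]$ and is fixed before the demonstrations are drawn.

Suppose that the expert adds Gaussian noise of known variance $\rho^2$ to a function within RKHS distance $B$ of the pre-trained policy, for a kernel bounded by one. In every MDP of horizon $H$, a one-pass algorithm that never sees the reward matches the noisy expert's return up to $O\big((B\sqrt H/\rho+\sqrt{\log(2/\delta)})/\sqrt n\big)$ from $n$ demonstrations, with probability $1-\delta$. In contrast, every estimate of the policy has worst-case total variation error of order at least $n^{-1/4}$. The guarantee extends to softmax policies at the cost of a logarithm, and in mean square to misspecified experts at the cost of their approximation error.

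In the Gaussian model we also give a task allocation that is minimax optimal up to a constant, for finitely many tasks and large enough budgets. For $d$-dimensional linear Gaussian experts, a second algorithm needs $O(1/\varepsilon^2)+\tilde O(d/\varepsilon)$ demonstrations rather than $d/\varepsilon^2$.

## 1 Introduction

Pre-trained policies are commonly adapted to a set of tasks by imitating demonstrations. Demonstrations are expensive, so one wants to know how many are needed and on which tasks to spend them. Bagatella et al. (2025) formalize this problem. Their algorithm, AMF, requests the task that is most informative about the expert's policy. For a noisy expert whose mean lies in a reproducing kernel Hilbert space (RKHS), they bound the lost return by $O(\gamma/\sqrt n)$, where $\gamma$ is the maximum information gain. This quantity grows with the dimension, and the bound is vacuous for rough kernels.

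Their argument takes the usual route of estimating the expert, but an accurate estimate is not always needed. Consider a robot that sees one noisy demonstration in a single state. It knows little about the expert's mean action. Yet replaying the demonstrated action earns exactly the expert's expected reward, because the estimation error takes the place of the expert's noise. Replay is useless when no state is seen twice, which leads to our question: *can a policy that has to generalize match the expert's return from fewer demonstrations than it takes to learn the expert's policy?*

We answer it with NRF (*Noise-Retaining Fine-tuning*), whose error is designed to reproduce the expert's noise, including in unseen states. Consider Gaussian experts with known noise and a fixed return in $[0,1]$. Let $\beta^2=B^2H\sup_xk(x,x)/\rho^2$, with $1\le\beta^2\le n$. The worst-case rates over kernels and MDPs separate as follows.

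| Goal | Worst-case error |
|---|---|
| Estimate the expert's trajectory law in total variation | $\Omega\big((\beta^2/n)^{1/4}\big)$ |
| Match the return with a fitted mean plus the expert's noise | $\tilde\Theta\big((\beta^2/n)^{1/3}\big)$ |
| Match the return with any policy | $\Theta\big((\beta^2/n)^{1/2}\big)$ |

Our contributions are:

- We prove a dimension-free oracle inequality for NRF, for Gaussian and softmax policies with fixed features, under arbitrary dynamics (Theorem 4.2).
- We find a minimax-optimal allocation of demonstrations to finitely many tasks in the Gaussian model, up to a constant and for large enough budgets (Theorem 5.1).
- We show that a single Gaussian policy can be trained so that the dimension, or the information gain, enters only at order $1/n$, up to logarithms (Theorem 5.2).
- We prove the lower bounds in the table, and show that general finite policy classes admit no such improvement (Theorems 5.1 and 5.3).

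## 2 Related Work

**Behavioral cloning.** For stochastic experts in a finite class $\Pi$, Foster et al. (2024) control the Hellinger distance between trajectory laws. This gives a worst-case gap of order $\sqrt{\log|\Pi|/n}$, and they show that the dependence on $n$ is tight. Imitation is often described as equivalent to such distribution learning (see Sriraman et al., 2026). That equivalence chooses the reward after the policy has been learned, whereas we fix it beforehand. Chen et al. (2025) study divergence and coverage in the softmax model used here. Other recent rates constrain the reward rather than the expert (Chakraborty & Ma, 2026), or concern a regularized objective (Zhou et al., 2026).

The closest precursor is Rajaraman et al. (2020). In tabular MDPs, they obtain an expected gap of order $1/n$ for stochastic experts, up to a logarithm, by copying empirical action frequencies. Their bound scales with the number of states. We know of no earlier dimension-free counterpart for kernel policies.

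**Sampling without learning.** Axelrod et al. (2020) show that producing new samples can be easier than estimating their law. Nakkiran & Bansal (2020) observe that interpolating classifiers reproduce label noise on test points, and prove a version of this for nearest neighbors. Theorem 4.2(i) is a result of that kind for an online rule. Theorem 5.2 is related to the plug-in property of undersmoothed estimators (Bickel & Ritov, 2003).

**Data selection.** Information-based selection (Hübotter et al., 2024; Bagatella et al., 2025) and guarantees for greedy design (Mussmann, 2026) target posterior uncertainty. We target the return, and arrive at an allocation of the form used by Neyman (1934).

**Techniques.** Our Gaussian update is the step of Kaczmarz (1937), in the form used for pathwise conditioning (Wilson et al., 2021). The softmax update resembles contrastive divergence (Hinton, 2002) and the penalty method (Ceperley & Dewing, 1999). We use an entropy argument in the style of Csiszár & Tusnády (1984), and a time-reversed martingale as in Lyons & Zheng (1988). Theorem 5.2 builds on averaged stochastic gradient descent (Polyak & Juditsky, 1992; Bach & Moulines, 2013) and on an exchangeability argument of Mourtada & Rosasco (2022).

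## 3 Background

### 3.1 Multi-Task Imitation

An episode draws a task $c$ from a target distribution $\mu$ and runs for $H$ steps. We write $x_h=(c,s_h)$ and $\tau=(c,s_1,a_1,\dots,a_H,s_{H+1})$. All spaces are standard Borel, and the state may record the history. The initial state distribution and the dynamics are arbitrary and unknown.

A policy $\pi$ induces a trajectory law $P^\pi$ and a value $J(\pi)=\mathbb E_{P^\pi}R(\tau)$. The return $R(\tau)\in[0,1]$ is any measurable function, and the learner never observes it. It may depend on the expert, but not on the sampled demonstrations or on the learner's randomness.

The demonstrator has trajectory law $P^\star$ and value $J^\star$. Both include its noise, as in Appendix B of Bagatella et al. (2025). We write $\operatorname{rms}(X)=(\mathbb EX^2)^{1/2}$ and $\|u\|_A^2=\langle u,Au\rangle$.

### 3.2 Policy Fine-Tuning

The learner starts from a pre-trained policy $\pi_0$ and a feature map $\phi$ into a separable Hilbert space. We consider two families of corrections $\pi_\theta$, with trajectory laws $P_\theta$.

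**Gaussian model.** The action is $\pi_0(x)+\langle\theta,\phi(x)\rangle$ plus independent $\mathcal N(0,\rho(x)^2)$ noise, with $\rho$ known. We subtract $\pi_0(x)$ from the action, and divide the action and the features by $\rho(x)$. Then
$$\pi_\theta(\cdot\mid x)=\mathcal N(\langle\theta,\phi(x)\rangle,1),\qquad \|\phi(x)\|^2\le v .$$
For a kernel $k$ one can take $v=\sup_xk(x,x)/\rho(x)^2$. We set $\kappa=Hv$. Vector actions with independent noise coordinates are covered by treating each coordinate as a step.

**Softmax model.** For an arbitrary stochastic $\pi_0$,
$$\pi_\theta(da\mid x)\propto e^{\langle\theta,\phi(x,a)\rangle}\pi_0(da\mid x),\qquad\|\phi(x,a)-\phi(x,a')\|^2\le v .$$
Here we set $L=\lceil\log_2(4Hn)\rceil$ and $\kappa=HvL$.

In infinite dimension, $\mathcal N(\theta,I/v)$ denotes the product measure on coordinates in an orthonormal basis. For a draw $u$, the pairing $\langle u,\phi\rangle$ is the almost sure limit of its partial sums, and is zero when no limit exists.

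## 4 Method

NRF samples its own action in each demonstrated state and moves its weights by the discrepancy. The step size never decays.

**Algorithm 1 (NRF, Gaussian model).** The weights are $w=(u_1,\dots,u_H)$. At step $h$, the policy $\pi^w$ plays
$$a\sim\mathcal N\big(\langle u_h,\phi(x_h)\rangle,\;1-\|\phi(x_h)\|^2/v\big).$$

1. Draw $u_1,\dots,u_H$ independently from $\mathcal N(0,I/v)$.
2. For $t=1,\dots,n$, receive a demonstration. For each $h$, sample $\hat a_h$ from the current policy at the demonstrated $x_h$, and set $u_h\leftarrow u_h+(a_h-\hat a_h)\phi(x_h)/v$. Save the resulting weights as $w_t$.
3. Output the policy $\hat\pi$ that draws $t$ uniformly at the start of each episode and follows $\pi^{w_t}$.

If $\|\phi\|^2\equiv v$, each checkpoint is deterministic and fits its latest demonstration exactly.

### 4.1 Softmax Policies

An *exchange* at $x$ maps a vector $u$ and an action $a$ to
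$$a'\sim\frac1{\text{norm.}}\exp\Big(\langle u,\phi(x,a')\rangle-\frac{\|\phi(x,a)-\phi(x,a')\|^2}{2v}\Big)\pi_0(da'\mid x),\qquad u'=u+\frac{\phi(x,a)-\phi(x,a')}v .$$
On the null event that the normalizer is infinite, it draws $a'$ from $\pi_0$ and keeps $u$.

In the softmax model, NRF holds $L$ vectors per step, initialized independently from $\mathcal N(0,I/v)$.

- To *learn* at step $h$, it starts from the demonstrated action and exchanges with vectors $L,\dots,1$ in turn. It keeps the modified vectors.
- To *act* at step $h$, it starts from a sample of $\pi_0$ and exchanges with copies of vectors $1,\dots,L$ in turn. It plays the last action.

The output is again the uniform mixture of checkpoints.

### 4.2 Performance Guarantees

**Assumption 4.1.** The $n$ demonstrations are independent draws from $P^\star$, and the learner knows $v$.

The expert need not belong to the model. Define
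$$\Delta=\inf_\theta\Big\{\mathrm{KL}(P^\star\|P_\theta)+\frac{\kappa\|\theta\|^2}{2n}\Big\}.$$

**Theorem 4.2 (Dimension-free imitation).** *Under Assumption 4.1, NRF satisfies the following in either model. Expectations and probabilities are over the demonstrations and the algorithm.*

*(i) The averaged trajectory law satisfies $\mathrm{KL}\big(P^\star\,\|\,\mathbb EP^{\hat\pi}\big)\le\Delta+1/n$.*

*(ii) For every fixed return, $\operatorname{rms}\big(J(\hat\pi)-J^\star\big)\le\sqrt\Delta+3/\sqrt n$.*

*(iii) If $P^\star=P_\theta$ with $\|\theta\|\le B$, then for every fixed return, with probability at least $1-\delta$,*
$$|J(\hat\pi)-J^\star|\le\frac B2\sqrt{\frac\kappa n}+\sqrt{\frac{2\log(4/\delta)}n}+\frac1n .$$

*In the Gaussian model, the terms $1/n$ in (i) and (iii) can be dropped.*

The quantity $\Delta$ is a regularized approximation error. It has no term for the variance of the estimate, which is where the information gain normally enters. The reason is that weights distributed as $\mathcal N(\theta,I/v)$ generate the trajectories of $\pi_\theta$, and an update on such a trajectory preserves this distribution. In the realizable case, the only price beyond sampling error is the initial divergence $\kappa\|\theta\|^2/2$, which is paid once. The proof is in Appendix A.

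## 5 Extensions and Limits

This section concerns the Gaussian model with $P^\star=P_\theta$ and $\|\theta\|\le B$, except for Theorem 5.3(d). An *instance* consists of an MDP, a feature map, an expert and a return. The lower bounds hold even if the learner knows the MDP.

### 5.1 How should the budget be divided among tasks?

Suppose there are $K$ tasks with weights $\mu_c>0$ and known bounds $\|\phi(c,s)\|^2\le v_c$, where $v_1\ge\dots\ge v_K>0$. Let $\kappa_c=Hv_c$ and $Z=\sum_c\mu_c\sqrt{\kappa_c}$. If the kernel is the posterior covariance after pre-training, then $\kappa_c$ measures the uncertainty left on task $c$.

We run NRF on $n_1$ demonstrations of task 1 with $v=v_1$. We then add independent $\mathcal N(0,(1/v_2-1/v_1)I)$ noise to each vector, continue on task 2 with $v=v_2$, and so on. On task $c$, the output mixes the checkpoints of that task's block.

**Theorem 5.1 (Task allocation).**

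*(i) For any counts $n_c\ge1$,*
$$|\mathbb EJ(\hat\pi)-J^\star|\le\frac B2\Big(\sum_c\frac{\mu_c^2\kappa_c}{n_c}\Big)^{1/2},\qquad\operatorname{rms}\big(J(\hat\pi)-J^\star\big)\le2\Big(\sum_c\frac{\mu_c^2(1+B^2\kappa_c)}{n_c}\Big)^{1/2}.$$
*For $n\ge2K$, the counts $n_c=\lceil n\mu_c\sqrt{\kappa_c}/(2Z)\rceil$ sum to at most $n$. They make the first bound at most $BZ/\sqrt{2n}$. If all $B^2\kappa_c\ge1$, they make the second at most $4BZ/\sqrt n$.*

*(ii) Let $n\ge\max(K,B^2\kappa_1)$. Every learner that adaptively chooses $n$ tasks has an instance with these $\mu_c,v_c,H,B$ on which $\mathbb E[J^\star-J(\hat\pi)]\ge BZ/(12\sqrt n)$.*

*(iii) If the tasks are instead drawn independently from $\mu$, and $n\mu_c\ge\max(1,B^2\kappa_c)$ for all $c$, the lower bound becomes $\frac B{12}(\sum_c\mu_c\kappa_c/n)^{1/2}$.*

Choosing tasks therefore helps in the worst case when the remaining uncertainty is uneven. With uniform $\mu$ and $\kappa_1=K^2\kappa_2=\dots=K^2\kappa_K$, it saves a factor of order $K$ in demonstrations. The allocation does not depend on how many parameters a task involves.

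### 5.2 Can a single policy suffice?

NRF outputs a mixture, and its bound grows with $\kappa$. A second algorithm, given in Appendix C, returns an ordinary policy $\pi_{\hat\theta}$. For $\lambda>0$, let
$$d_\lambda=\sup_M\operatorname{tr}\big(M(\lambda I+M)^{-1}\big),$$
where $M$ ranges over sums of at most $Hn$ operators $\phi(x)\phi(x)^\top$.

**Theorem 5.2 (Dimension as a second-order term).** *Let $S=\max(1,\lceil\log_2(n\kappa/\lambda)\rceil)$ and $n\ge4S$. Under Assumption 4.1, Algorithm 2 satisfies, for every fixed return and a universal constant $C_0$,*
$$\mathbb E\,|J(\pi_{\hat\theta})-J^\star|\le C_0\Big(\sqrt{\frac{1+\lambda B^2}n}+\frac{S^3d_\lambda}n\Big).$$

Three choices of $\lambda$ are useful.

- For $\lambda=1$ we have $d_1\le2\gamma$, where $\gamma=\sup_M\frac12\log\det(I+M)$. The gap is $O((1+B)/\sqrt n)+\tilde O(\gamma/n)$.
- In dimension $d$, the choice $\lambda=B^{-2}$ gives $O(1/\sqrt n)+\tilde O(d/n)$. The horizon, the norm and the noise level enter only through logarithms.
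- Since $d_\lambda\le n\kappa/\lambda$, the choice $\lambda=(\kappa\sqrt n/B)^{2/3}$ gives $\tilde O((B^2\kappa/n)^{1/3})$ when $1\le B^2\kappa\le n$.

### 5.3 What cannot be improved?

**Theorem 5.3 (Lower bounds).** *Take one task and $H=1$, and let $\beta^2=B^2\kappa\in[1,n]$. There is a universal $c_0>0$ for which the following hold.*

*(a) Every learner has an instance with $\mathbb E\,\mathrm{TV}(P^\star,P^{\hat\pi})\ge c_0(\beta^2/n)^{1/4}$.*

*(b) Suppose a learner's policy plays a possibly random function of the state plus independent $\mathcal N(0,1)$ noise. Then it has an instance with $\mathbb E[J^\star-J(\hat\pi)]\ge c_0(\beta^2/n)^{1/3}$.*

*(c) For $d\le\beta^2$, every learner has a $d$-dimensional instance with $\mathbb E|J^\star-J(\hat\pi)|\ge c_0(1/\sqrt n+d/n)$.*

*(d) Let $n\ge3$, and let $M$ be a power of two with $8\log n\le\log M\le2n$. There is a class of $M$ unit-variance Gaussian experts for which every learner has $\mathbb E[J^\star-J(\hat\pi)]\ge c_0\sqrt{\log M/n}$ on some expert and return.*

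Parts (b) and (c) show that Theorem 5.2 is tight up to logarithms in its last two regimes. Part (d) shows that fixing the return in advance is not enough by itself. The improvement also uses the linear structure of the model.

## 6 Discussion

For Gaussian kernel experts, matching the return to accuracy $\varepsilon$ takes order $\beta^2/\varepsilon^2$ demonstrations in the worst case. Learning the policy to the same accuracy takes at least order $\beta^2/\varepsilon^4$. Uncertainty about the expert can thus greatly overstate how much data imitation needs.

The results have several limitations. They match the noisy demonstrator, not its noise-free mean. They hold for each fixed return, and a return chosen after training can expose the larger error of Theorem 5.3(a). The features are fixed, and the Gaussian results need the noise variance. The allocation is optimal in the worst case over kernels, so adaptive selection may still do better for a particular kernel. We prove no lower bound for the softmax model and report no experiments. Whether a similar mechanism exists when features are learned remains open.

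## References

- Axelrod, Garg, Sharan, Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
- Bach, Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NeurIPS, 2013.
- Bagatella, Hübotter, Martius, Krause. Active fine-tuning of multi-task policies. ICML, 2025. arXiv:2410.05026.
- Bakry, Gentil, Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- Bickel, Ritov. Nonparametric estimators which can be "plugged-in". Annals of Statistics, 2003.
- Ceperley, Dewing. The penalty method for random walks with uncertain energies. J. Chem. Phys., 1999.
- Chakraborty, Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.
- Chen, Huang, Golowich, Malladi, Block, Ash, Krishnamurthy, Foster. The coverage principle: how pre-training enables post-training. arXiv:2510.15020, 2025.
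- Csiszár, Tusnády. Information geometry and alternating minimization procedures. Statistics & Decisions, 1984.
- Foster, Block, Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- Hinton. Training products of experts by minimizing contrastive divergence. Neural Computation, 2002.
- Hübotter, Sukhija, Treven, As, Krause. Transductive active learning: theory and applications. NeurIPS, 2024.
- Kaczmarz. Angenäherte Auflösung von Systemen linearer Gleichungen. Bull. Acad. Polon. Sci., 1937.
- Lyons, Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque, 1988.
- Mourtada, Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.
- Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
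- Nakkiran, Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.
- Neyman. On the two different aspects of the representative method. J. Royal Statistical Society, 1934.
- Polyak, Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
- Rajaraman, Yang, Jiao, Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
- Sriraman, Liu, Hsu, Block. Behavior cloning is not all you need: the optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- Wilson, Borovitskiy, Terenin, Mostowsky, Deisenroth. Pathwise conditioning of Gaussian processes. JMLR, 2021.
- Zhou, Li, Braverman, Zhang. Provable benefits of regularization: fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## A Performance guarantees for NRF

The proof has three steps:

- we show that learning from a trajectory is the time reversal of generating one;
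- we deduce that a relative entropy telescopes along the run;
- we use the same reversal to construct a martingale, which gives concentration.

Standard facts (F1)–(F4) are collected in Appendix E. Fix $\theta$ with $\mathrm{KL}(P^\star\|P_\theta)<\infty$. Let $\nu$ be the law under which all weight vectors are independent $\mathcal N(\theta,I/v)$. The initial law $q_0$ of the weights satisfies $\mathrm{KL}(q_0\|\nu)=\kappa\|\theta\|^2/2$.

**Lemma A.1 (Reversal).** *There are trajectory laws $G_w$ with the following property. Let $w'\sim\nu$ and $\tau\sim P_\theta$ be independent, and let $w$ be the update of $w'$ on $\tau$. Then $w\sim\nu$, and the law of $\tau$ given $w$ is $G_w$.*

*In the Gaussian model, $G_w=P^{\pi^w}$. In the softmax model, $dG_w/dP^{\pi^w}\in[e^{-1/n},e^{1/n}]$.*

*Proof.* Let $\nu_1$ be the law under $\nu$ of the block of weights $u$ belonging to one step. Let $\nu_1^{x,a}$ be its law after an update on $(x,a)$. We construct an action kernel $g$ such that, for each $x$,
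$$\nu_1(du)\,g(da\mid u,x)=\pi_\theta(da\mid x)\,\nu_1^{x,a}(du).\tag{1}$$

*Gaussian model.* Let $g$ be the action law in Algorithm 1. Draw $u\sim\nu_1$ and $\hat a\sim g(\cdot\mid u,x)$. The pair is jointly Gaussian, with $\hat a\sim\mathcal N(\langle\theta,\phi(x)\rangle,1)$ and $\operatorname{Cov}(u,\hat a)=\phi(x)/v$. Hence $u-\hat a\phi(x)/v$ is independent of $\hat a$. So $u+(a-\hat a)\phi(x)/v$ has the law of $u$ given $\hat a=a$, which is (1).

*Softmax model.* Write $\phi_a=\phi(x,a)$. Draw a single vector and an action, $(u,a)\sim\mathcal N(\theta,I/v)\otimes\pi_\theta(\cdot\mid x)$, and put $y=u+\phi_a/v$. Given $a$, the density of $y$ with respect to $\mathcal N(\theta,I/v)$ is $\exp(\langle y-\theta,\phi_a\rangle-\|\phi_a\|^2/2v)$. By Bayes' rule, the action given $y$ has law proportional to
$$\exp\big(\langle y,\phi_{a'}\rangle-\|\phi_{a'}\|^2/2v\big)\pi_0(da'\mid x).$$
Substituting $y=u+\phi_a/v$ gives the law used by an exchange. An exchange therefore keeps $y$ and resamples the action given $y$, so it is reversible for the product law.

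It follows that the sweep $L,\dots,1$ is the time reversal of the sweep $1,\dots,L$ under $\nu_1\otimes\pi_\theta(\cdot\mid x)$. Thus (1) holds when $g$ is the acting sweep started from a sample of $\pi_\theta$.

We now compare this sweep with the one started from $\pi_0$. For a fixed vector $u$, let $p_u\propto e^{\langle u,\phi_a\rangle}\pi_0$, or $p_u=\pi_0$ if the normalizer is infinite. Whatever its input action, an exchange outputs an action with density in $[e^{-1/2},e^{1/2}]$ with respect to $p_u$. Each exchange therefore contracts total variation by a factor $1-e^{-1/2}<1/2$.

After $L-1$ exchanges, the two sweeps are within $2^{1-L}$ in total variation. After the last one, their densities are at least $e^{-1/2}$ and differ by at most $(e^{1/2}-e^{-1/2})2^{1-L}$. Their ratio, in either order, is at most $1+2^{2-L}\le e^{1/(Hn)}$.

*Trajectories.* Let $G_w$ be the trajectory law obtained by acting with $g(\cdot\mid u_h,x_h)$ at step $h$. The density bound follows by multiplying over steps. When $w\sim\nu$, the block $u_h$ is independent of the trajectory up to $x_h$. Applying (1) for $h=1,\dots,H$ gives
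$$\nu(dw)\,G_w(d\tau)=P_\theta(d\tau)\prod_{h}\nu_1^{x_h,a_h}(du_h).$$
The right side is the joint law of $\tau$ and the updated weights. ∎

**Lemma A.2 (One update).** *Let $w'\sim q$ and $\tau\sim P^\star$ be independent. Let $q^+$ be the law of the updated weights $w$, and let $Q=\int G_w\,q^+(dw)$. Then*
$$\mathrm{KL}(P^\star\|Q)+\mathrm{KL}(q^+\|\nu)\le\mathrm{KL}(P^\star\|P_\theta)+\mathrm{KL}(q\|\nu).$$

*Proof.* Let $\Gamma$ be the law of $(w,\tau)$. The update maps $q\otimes P^\star$ to $\Gamma$. By Lemma A.1, it maps $\nu\otimes P_\theta$ to $\nu(dw)G_w(d\tau)$. By data processing and then the chain rule, the right side of the claim is at least
$$\mathrm{KL}\big(\Gamma\,\|\,\nu(dw)G_w(d\tau)\big)=\mathrm{KL}(q^+\|\nu)+\mathrm{KL}\big(\Gamma\,\|\,q^+(dw)G_w(d\tau)\big).$$
Passing to the marginal of $\tau$, the last term is at least $\mathrm{KL}(P^\star\|Q)$. ∎

Consider now a run $w_0,\tau_1,w_1,\dots,\tau_m,w_m$ with $w_0\sim q$ and independent demonstrations from $P^\star$. Let $q_m$ be the law of $w_m$. The *ideal run* instead has $w_0\sim\nu$ and demonstrations from $P_\theta$. Assume $\mathrm{KL}(q\|\nu)<\infty$, and define
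$$X=\frac1m\sum_{t=1}^m\big(\mathbb E_{G_{w_t}}R-R(\tau_t)\big),\qquad D=\mathrm{KL}(q\|\nu)+m\,\mathrm{KL}(P^\star\|P_\theta)-\mathrm{KL}(q_m\|\nu).$$

**Lemma A.3 (Concentration).** *In the ideal run, $\mathbb E[e^{sX}\mid w_m]\le e^{s^2/(8m)}$ for all real $s$. In the actual run, $D\ge0$ and*
$$\mathbb E\big(\mathbb E[X\mid w_m]\big)^2\le\frac D{2m},\qquad\mathbb EX^2\le\frac{D+\frac12\log2}m .$$

*Proof.* Let $\mathcal G_t$ be generated by $(w_t,\tau_{t+1},w_{t+1},\dots,\tau_m,w_m)$. Given $w_t$, the later variables are independent of $\tau_t$. In the ideal run, Lemma A.1 thus shows that $\tau_t$ has law $G_{w_t}$ given $\mathcal G_t$.

Given $\mathcal G_t$, the $t$-th summand of $X$ is therefore centered and lies in an interval of length one. All later summands, and $w_m$, are $\mathcal G_t$-measurable. Applying Hoeffding's lemma for $t=1,\dots,m$ in this order proves the first claim.

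The two runs use the same updates, so the divergence of the actual run from the ideal one is $\mathrm{KL}(q\|\nu)+m\,\mathrm{KL}(P^\star\|P_\theta)$. Let $\mathcal D(w_m)\ge0$ be the divergence between their conditional laws given $w_m$. By the chain rule, $\mathbb E\mathcal D(w_m)=D$. Apply (F2) to the conditional laws and take expectations. ∎

**Proof of Theorem 4.2.** (i) Sum Lemma A.2 over the $n$ updates, and use convexity of the divergence in its second argument:
$$\mathrm{KL}\Big(P^\star\,\Big\|\,\frac1n\sum_t\mathbb EG_{w_t}\Big)\le\mathrm{KL}(P^\star\|P_\theta)+\frac{\kappa\|\theta\|^2}{2n}.$$
Replacing $G_w$ by $P^{\pi^w}$ costs at most $1/n$, and nothing in the Gaussian model. The algorithm does not depend on $\theta$, so we may take the infimum.

(ii) Take $m=n$ and let $Y=\frac1n\sum_tR(\tau_t)-J^\star$. The density bound of Lemma A.1 gives
$$|J(\hat\pi)-J^\star|\le|X|+|Y|+1/n,\tag{2}$$
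again without the last term in the Gaussian model. We have $\operatorname{rms}(Y)\le1/(2\sqrt n)$ and $D/n\le\mathrm{KL}(P^\star\|P_\theta)+\kappa\|\theta\|^2/(2n)$. Apply Lemma A.3 and take the infimum over $\theta$.

(iii) We may assume $B>0$. Let $\beta=B\sqrt\kappa$ and $r=\beta+\sqrt{2\log(4/\delta)}$. The actual run has density $f=\frac{dq_0}{d\nu}(w_0)$ with respect to the ideal run. For $p>1$, the Gaussian moment formula gives $\mathbb E_\nu f^p\le e^{p(p-1)\beta^2/2}$.

By Lemma A.3, each event $\{\pm X>r/(2\sqrt n)\}$ has ideal probability at most $e^{-r^2/2}$. Hölder's inequality with $p=r/\beta$ bounds its actual probability by
$$\exp\Big(\frac{(p-1)\beta^2}2-\Big(1-\frac1p\Big)\frac{r^2}2\Big)=e^{-(r-\beta)^2/2}=\frac\delta4 .$$
By Hoeffding's inequality, $|Y|\le\sqrt{\log(4/\delta)/(2n)}$ with probability at least $1-\delta/2$. Combine these bounds in (2). ∎

## B Guarantees for task allocation

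**Proof of Theorem 5.1(i).** Apply Appendix A to each block, with its task fixed and $v=v_c$. Let $I_c$ and $O_c$ be the divergences of the law of the weights from that block's $\nu$, at the start and at the end of the block. The quantity $D$ of Lemma A.3 is $D_c=I_c-O_c\ge0$.

Initially $I_1/\kappa_1\le B^2/2$. By (F3), the added noise gives $I_{c+1}/\kappa_{c+1}\le O_c/\kappa_c$. Telescoping yields
$$\sum_cD_c/\kappa_c\le B^2/2.\tag{3}$$

Let $X_c$ and $Y_c$ be the block's versions of $X$ and $Y$, so that $J(\hat\pi)-J^\star=\sum_c\mu_c(X_c+Y_c)$. Let $\bar X_c$ be the conditional mean of $X_c$ given the block's last weights. Put $V=\sum_c\mu_c^2\kappa_c/n_c$ and $V'=\sum_c\mu_c^2/n_c$. By Lemma A.3, Cauchy–Schwarz and (3),
$$\operatorname{rms}\Big(\sum_c\mu_c\bar X_c\Big)\le\sum_c\mu_c\sqrt{\frac{D_c}{2n_c}}\le\frac B2\sqrt V .$$
Since $\mathbb EY_c=0$, this proves the first bound.

Given its last weights, a block is independent of all later blocks. The variables $X_c-\bar X_c$ are therefore orthogonal. Lemma A.3 and $D_c\le\kappa_cB^2/2$ give
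$$\mathbb E\Big(\sum_c\mu_c(X_c-\bar X_c)\Big)^2\le\frac{B^2V+V'\log2}2 .$$
The $Y_c$ are independent, so $\operatorname{rms}(\sum_c\mu_cY_c)\le\sqrt{V'}/2$. The three contributions sum to at most $1.21B\sqrt V+1.1\sqrt{V'}\le2\sqrt{B^2V+V'}$.

Finally, the stated counts sum to at most $n/2+K\le n$ and give $V\le2Z^2/n$. ∎

**Proof of Theorem 5.1(ii) and (iii).** Choose integers $N_c\ge1$ and signals $\alpha_c\in(0,1]$ with $\sum_cN_c\alpha_c^2/\kappa_c\le B^2$.

The state holds a fixed uniform number $U\in(0,1]$ and the running sum of the actions. On task $c$, the episode lies in *cell* $i=\lceil N_cU\rceil$ and has features $\sqrt{v_c}\,e_{c,i}$, where the $e_{c,i}$ are orthonormal. Draw independent uniform signs $\sigma_{c,i}$, and set
$$\theta_{c,i}=\sigma_{c,i}\alpha_c/\sqrt{\kappa_c},\qquad R=\mathbf 1\Big\{\sigma_{c,i}\sum_ha_h>0\Big\}.$$
Under the expert, $H^{-1/2}\sum_ha_h\sim\mathcal N(\sigma_{c,i}\alpha_c,1)$. By (F4), its value in the cell is at least $1/2+\alpha_c/3$.

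Let $T_{c,i}$ be the number of demonstrations in the cell. Couple two runs of the learner that differ only in $\sigma_{c,i}$. While they agree, each demonstration in the cell separates them with probability at most $\alpha_c$, by (F4). The two laws of the data are thus within $\alpha_c\mathbb ET_{c,i}$ in total variation.

Earning the return requires guessing the sign, so the learner's mean value in the cell is at most $1/2+\alpha_c\mathbb ET_{c,i}/2$. Averaging over cells and signs gives
$$\mathbb E[J^\star-J(\hat\pi)]\ge\sum_c\mu_c\alpha_c\Big(\frac13-\frac{\mathbb En_c}{2N_c}\Big).\tag{4}$$
Some fixed choice of signs has at least this gap.

For (ii), take $N_c=\lceil3n\mu_c\sqrt{\kappa_c}/Z\rceil$ and $\alpha_c=B\sqrt{\kappa_c/(4n)}\le1$. The norm constraint holds because $\sum_cN_c\le4n$. We have $\sum_c\mu_c\alpha_c=BZ/(2\sqrt n)$ and $\mu_c\alpha_c/N_c\le BZ/(6n^{3/2})$. Since $\sum_c\mathbb En_c\le n$, the right side of (4) is at least $BZ/(12\sqrt n)$.

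For (iii), let $W=\sum_c\mu_c\kappa_c$. Take $N_c=\lceil3n\mu_c\rceil\le4n\mu_c$ and $\alpha_c=B\kappa_c/(2\sqrt{nW})$. The norm constraint holds, and $\alpha_c^2\le B^2\kappa_c/(4n\mu_c)\le1$. As $\mathbb En_c=n\mu_c$, the right side of (4) is at least $\frac16\sum_c\mu_c\alpha_c=\frac B{12}\sqrt{W/n}$. ∎

## C Guarantees for a single policy

### C.1 Algorithm

Let $C$ be a bounded positive operator with bounded inverse $\Lambda$. Call step $h$ of a trajectory *active* if $\sum_{i\le h}\|\phi(x_i)\|_C^2\le1$. This is decided before $a_h$ is drawn. Summing over active steps, define
$$A=\sum\phi(x_h)\phi(x_h)^\top,\qquad\xi=\sum\phi(x_h)\big(a_h-\langle\theta,\phi(x_h)\rangle\big).$$
Under $P_\theta$, the vector $\xi$ is a martingale sum, so $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\bar A:=\mathbb EA$. Since $\operatorname{tr}(CA)\le1$, we also have $A\preceq\Lambda$ and $ACA\preceq A$.

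**Algorithm 2.** Start from $w=0$ and $C^{(0)}=I/(2^S\lambda)$. Let $N=\lfloor n/(4S)\rfloor$ and $m=\lfloor N/S\rfloor$. Stage $j=0,\dots,S$ uses $C=C^{(j)}$ and proceeds as follows.

1. Take $N$ fresh demonstrations, or $\lfloor n/2\rfloor$ if $j=S$. On each, update
$$w\leftarrow w+C\sum_{\text{active }h}\phi(x_h)\big(a_h-\langle w,\phi(x_h)\rangle\big).$$
2. Replace $w$ by the average of the values it held just before each of these updates.
3. If $j<S$, let $M_j$ be the sum of the operators $A$ of $m$ fresh *pilot* demonstrations. Set $C^{(j+1)}=C^{(j)}+(\Lambda_j+M_j)^{-1}$, where $\Lambda_j=(C^{(j)})^{-1}$.

The output $\hat\theta$ is the final $w$. At most $n$ demonstrations are used, and $m+1\ge n/(8S^2)$.

The inequality between harmonic and arithmetic operator means, together with $C^{(j+1)}\preceq2C^{(j)}$, gives
$$\tfrac12\Lambda_j\preceq\Lambda_{j+1}\preceq\tfrac12\Lambda_j+\tfrac14M_j.\tag{5}$$
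In particular, $\Lambda_j\succeq\lambda I$ for all $j\le S$.

### C.2 Proof

Write $w-\theta=b+z$, starting from $b=-\theta$ and $z=0$. An update acts by
$$b\leftarrow(I-CA)b,\qquad z\leftarrow(I-CA)z+C\xi,$$
and both parts are averaged along with $w$. We first expand the return, and then bound each term of the expansion.

**Lemma C.1 (Expansion).** *Fix $C$. Let $g=\mathbb E_{P_\theta}[(R-\frac12)\xi]$, and let $p$ be the probability under $P_\theta$ that some step is inactive. For every vector $e$, we have $|\langle g,e\rangle|\le\frac12\|e\|_{\bar A}$ and*
$$|J(\pi_{\theta+e})-J^\star-\langle g,e\rangle|\le\tfrac32\|e\|_{\bar A}^2+2p .$$

*Proof.* The first claim is Cauchy–Schwarz. Let $P'$ be the law of the policy that uses $\theta+e$ on active steps and $\theta$ afterwards. Its density with respect to $P_\theta$ is $f=\exp(\langle e,\xi\rangle-\frac12\|e\|_A^2)$.

The variable $f-1-\log f$ is nonnegative, with mean $\mathrm{KL}(P_\theta\|P')=\frac12\|e\|_{\bar A}^2$. Hence $\mathbb E|f-1-\langle e,\xi\rangle|\le\|e\|_{\bar A}^2$. Since $|R-\frac12|\le\frac12$,
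$$|\mathbb E_{P'}R-J^\star-\langle g,e\rangle|\le\tfrac12\|e\|_{\bar A}^2 .$$
The laws $P'$ and $P_{\theta+e}$ agree until a step is inactive. By (F1), that event has $P'$-probability at most $2p+\|e\|_{\bar A}^2$. ∎

In the next two lemmas, $\bar b$ and $\bar z$ are the final averages, $N_S=\lfloor n/2\rfloor$, and $C,\bar A,g$ refer to the last stage.

**Lemma C.2 (Bias).** $\mathbb E\|\bar b\|_{\bar A}^2\le2\lambda B^2/N_S$.

*Proof.* Let $\Psi_j$ be the mean of $\|b\|_{\Lambda_j}^2$ at the start of stage $j$, so that $\Psi_0\le2^S\lambda B^2$. Within a stage, $ACA\preceq A$ gives
$$\|(I-CA)b\|_\Lambda^2\le\|b\|_\Lambda^2-\|b\|_A^2 .$$
Each demonstration is independent of the past. By telescoping and convexity, the stage average $b'$ satisfies $\mathbb E\|b'\|_{\Lambda_j}^2\le\Psi_j$ and $\mathbb E\|b'\|_{\bar A}^2\le\Psi_j/N$, with $N_S$ in place of $N$ in the last stage.

The pilots are fresh, so $\mathbb E\|b'\|_{M_j}^2=m\,\mathbb E\|b'\|_{\bar A}^2$. By (5),
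$$\Psi_{j+1}\le\Big(\frac12+\frac m{4N}\Big)\Psi_j\le\frac12\Big(1+\frac1{2S}\Big)\Psi_j .$$
Thus $\Psi_S\le\sqrt e\,\lambda B^2\le2\lambda B^2$. ∎

**Lemma C.3 (Noise).** *Given all pilots, $\mathbb E\bar z\bar z^\top\preceq C$ and $\mathbb E\langle g,\bar z\rangle^2\le3/(4N_S)$.*

*Proof.* Given the pilots, the operators $C^{(j)}$ are fixed. We claim that $\mathbb Ez=0$ and $\Sigma:=\mathbb Ezz^\top\preceq C$ throughout, for the current $C$. An update preserves the mean. Cross terms vanish because $z$ is centered and independent of $(A,\xi)$. The new second moment is
$$\mathbb E[(I-CA)\Sigma(I-AC)]+C\bar AC\preceq C-C\bar AC+C\,\mathbb E[ACA]\,C\preceq C .$$
Averaging preserves both properties, and $C^{(j)}$ increases with $j$. This proves the first claim.

In the last stage, let $T=C^{1/2}\bar AC^{1/2}$, so that $0\preceq T\preceq I$. The vectors $y_t=C^{-1/2}z_t$ satisfy
$$y_t=(I-T)y_{t-1}+\zeta_t,\qquad\zeta_t=C^{1/2}\big(\xi_t-(A_t-\bar A)z_{t-1}\big).$$
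The $\zeta_t$ are martingale differences. Cross terms vanish as before, and $\mathbb E[(A-\bar A)\Sigma(A-\bar A)]\preceq\mathbb E[ACA]\preceq\bar A$. Hence $\mathbb E\zeta_t\zeta_t^\top\preceq2T$. Also $\mathbb Ey_0y_0^\top\preceq I$.

Let $r_k(x)=\sum_{i=0}^{k-1}(1-x)^i\le\min(k,1/x)$ for $x\in[0,1]$. Unrolling the recursion gives
$$N_S\,\bar y=r_{N_S}(T)y_0+\sum_{t=1}^{N_S-1}r_{N_S-t}(T)\zeta_t .$$
By the first claim of Lemma C.1 and the Riesz representation theorem, $C^{1/2}g=T^{1/2}u$ for some $\|u\|\le1/2$. Since $xr_k(x)^2\le k$ and $x^2r_k(x)^2\le1$, orthogonality gives $N_S^2\,\mathbb E\langle g,\bar z\rangle^2\le(N_S+2N_S)/4$. ∎

**Lemma C.4 (Truncation).** *For an independent expert trajectory, let $\ell_j=\min\big(1,\sum_{h\le H}\|\phi(x_h)\|_{C^{(j)}}^2\big)$. Then $\mathbb E\ell_S\le(1+16S^3d_\lambda)/n$.*

*Proof.* Since $2^S\lambda\ge n\kappa$, we have $\ell_0\le1/n$. Let $A$ be the trajectory's operator at stage $j$. If some step is inactive, then $\ell_{j+1}=\ell_j=1$. Otherwise $A$ includes every step. In both cases,
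$$\ell_{j+1}-\ell_j\le\operatorname{tr}\big((\Lambda_j+M_j)^{-1}A\big)\le2\operatorname{tr}\big((\Lambda_j+M_j+A)^{-1}A\big),$$
where the second inequality uses $A\preceq\Lambda_j$.

Given $\Lambda_j$, the operator $A$ and the $m$ summands of $M_j$ are exchangeable. With $M'=M_j+A$, the last trace therefore has mean
$$\frac{\mathbb E\operatorname{tr}\big((\Lambda_j+M')^{-1}M'\big)}{m+1}\le\frac{d_\lambda}{m+1}.$$
Sum over $j<S$. ∎

**Proof of Theorem 5.2.** Apply Lemma C.1 in the last stage with $e=\bar b+\bar z$. Given the pilots, both $p$ and $\operatorname{tr}(C\bar A)$ are at most the mean of $\ell_S$, and Lemma C.3 gives $\mathbb E\|\bar z\|_{\bar A}^2\le\operatorname{tr}(C\bar A)$. With Lemmas C.2 and C.3,
$$\mathbb E|J(\pi_{\hat\theta})-J^\star|\le\sqrt{\frac3{4N_S}}+\sqrt{\frac{\lambda B^2}{2N_S}}+\frac{6\lambda B^2}{N_S}+5\,\mathbb E\ell_S .$$
If $\lambda B^2>n$, the theorem is trivial. Otherwise the third term is $O(\sqrt{\lambda B^2/n})$, and Lemma C.4 completes the proof. ∎

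## D Lower bounds

**Proof of Theorem 5.3.** For (a) and (b), use the construction of Appendix B with one task, $H=1$, $N$ cells and signal $\alpha=\beta/\sqrt N$. The number $T$ of demonstrations in a given cell has mean $n/N$.

(a) Take $N=\lceil2\beta\sqrt n\rceil$, so that $\alpha\le1$ and $\alpha\asymp(\beta^2/n)^{1/4}$. By (F4), flipping one sign changes the law of the data by at most $\alpha\,\mathbb E\sqrt T\le\beta\sqrt n/N\le1/2$ in total variation.

The two candidate action laws in that cell are at distance at least $2\alpha/3$. By the triangle inequality, the learner's mean error in the cell is at least $\frac12\cdot(1-\frac12)\cdot\frac{2\alpha}3=\alpha/6$. Average over cells.

(b) Take $N=\lceil(3\beta n)^{2/3}\rceil$, so that $\alpha\le1$, $\alpha n/N\le1/3$ and $\alpha\asymp(\beta^2/n)^{1/3}$. In a cell with sign $\sigma$, use the return $R=\frac12+\frac12\cos(a-\sigma\pi/4)$. Playing $\mathcal N(y,1)$ earns
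$$\frac12+\frac{\cos y+\sigma\sin y}{\sqrt{8e}} .$$
For the expert, the numerator is $\cos\alpha+\sin\alpha\ge1+\alpha/3$.

Let $\bar\sigma$ be the posterior mean of $\sigma$. Given the data, the learner's numerator has mean at most $\sqrt{1+\bar\sigma^2}\le1+\bar\sigma^2/2$. Each demonstration in the cell carries at most $\alpha^2/2$ nats about $\sigma$, so Pinsker's inequality gives $\mathbb E\bar\sigma^2\le\alpha^2n/N\le\alpha/3$. The mean gap is at least $\alpha/(6\sqrt{8e})$.

(c) Use $d$ cells of probability $1/(3n)$ each, with signal $1$ and the return of Appendix B. Elsewhere set $\phi=0$ and $R=0$. The norm constraint holds since $d\le\beta^2$. The argument for (4) gives a gap of at least $\frac d{3n}(\frac13-\frac16)=\frac d{18n}$.

For the other term, use one cell, mean $\pm\alpha$ with $\alpha=1/(2\sqrt n)$, and $R=\mathbf 1\{a>0\}$. The two values of $J^\star$ differ by at least $2\alpha/3$, and the two laws of the data are within $1/2$ in total variation. The two-point argument of (a) gives a mean absolute gap of at least $\alpha/6$. Take the harder of the two instances.

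(d) Let the state be uniform on $\{0,1\}^{\log_2M}$, and let $\chi_1,\dots,\chi_M$ be the orthonormal $\pm1$-valued parity functions. Put $\alpha^2=\log M/(2n)\le1$. Expert $j$ plays $\mathcal N(\alpha\chi_j(s),1)$, and its return is $\mathbf 1\{a\chi_j(s)>0\}$. Its value is at least $1/2+\alpha/3$.

Draw $j$ uniformly, and let $(p_j)$ be the posterior. Given the data, the learner's mean value is at most
$$\tfrac12+\tfrac12\mathbb E_s\Big|\sum_jp_j\chi_j(s)\Big|\le\tfrac12+\tfrac12\Big(\sum_jp_j^2\Big)^{1/2}\le\tfrac12+\tfrac12\sqrt{\max_jp_j}.$$
Let $f_j$ be the likelihood ratio of the data under expert $j$ against pure $\mathcal N(0,1)$ actions, and let $\mathbb E_0$ denote expectation under the latter. Then $\mathbb E_0f_j^2=e^{n\alpha^2}=\sqrt M$, so
$$\mathbb E\max_jp_j=\frac1M\,\mathbb E_0\max_jf_j\le\frac1M\Big(\sum_j\mathbb E_0f_j^2\Big)^{1/2}=M^{-1/4}.$$
The mean gap is at least $\alpha/3-M^{-1/8}/2\ge\alpha/3-1/(2n)\ge\alpha/6$. ∎

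## E Useful inequalities

**(F1)** For probability laws $P,Q$, we have $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$. Hence $Q(E)\le2P(E)+2\,\mathrm{KL}(P\|Q)$ for every event $E$.

**(F2)** If $\mathbb E_Qe^{sX}\le e^{s^2/(8m)}$ for all real $s$, then
$$(\mathbb E_PX)^2\le\frac{\mathrm{KL}(P\|Q)}{2m},\qquad m\,\mathbb E_PX^2\le\mathrm{KL}(P\|Q)+\tfrac12\log2 .$$
Both follow from the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. For the first, take $F=sX$ and optimize over $s$. For the second, take $F=mX^2$. Integrating the hypothesis over $s\sim\mathcal N(0,2m)$ gives $\mathbb E_Qe^{mX^2}\le\sqrt2$.

**(F3)** For $0<\sigma\le\sigma'$ and any law $q$,
$$\mathrm{KL}\big(q*\mathcal N(0,(\sigma'^2-\sigma^2)I)\,\big\|\,\mathcal N(\theta,\sigma'^2I)\big)\le\frac{\sigma^2}{\sigma'^2}\,\mathrm{KL}\big(q\,\|\,\mathcal N(\theta,\sigma^2I)\big).$$
After rescaling, this is the exponential decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). In infinite dimension, apply it to the first $d$ coordinates and let $d\to\infty$.

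**(F4)** The standard normal distribution function $\Phi$ satisfies $\Phi(\alpha)\ge1/2+\alpha/3$ on $[0,1]$, by concavity. For all $\alpha\ge0$,
$$\mathrm{TV}\big(\mathcal N(\alpha,1),\mathcal N(-\alpha,1)\big)=2\Phi(\alpha)-1\le\alpha .$$
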